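# Hidden Gains, Hidden Losses: The Critical Training-Time Reasoning Length of Looped Transformers under Outcome Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Xue et al. (2026) observed that training with more reasoning steps can improve out-of-distribution (OOD) accuracy after in-distribution (ID) accuracy has saturated. They hypothesized that ordinary regularization favors algorithms over shortcuts, and advised training with more steps than validation requires. We determine the range in which this holds for global minimizers of looped softmax Transformers with weight decay. We consider a class of tasks, including multi-hop retrieval, whose training distribution admits a shortcut table with $n$ entries. The ID error vanishes at every loop count $k$ that we study. As $k$ grows, the OOD error moves from $1-o(1)$ to $o(1)$ and then **back to $1-o(1)$**, although the correct algorithm remains representable. We locate the reversal up to a constant factor: it occurs at $k=\Theta(\log n/\log\log n)$ for polynomial-size models of logarithmic dimension. The cause is general. Surplus loops amplify a shortcut stored in tiny weights, and weight decay then reduces attention to averaging. Adding a small amount of noise at each loop removes the reversal. The results use no complexity assumptions.

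## 1 Introduction

A looped Transformer applies one block $k$ times before answering. Under outcome supervision only the answer is graded, so the training objective decides what the loops are used for. Xue et al. (2026) found that ID validation can conceal the effect of this choice. On a multi-hop task, ID accuracy saturated at about two loops, while OOD accuracy improved for dozens more.

One of their explanations splits the hypothesis class into a structured part and a shortcut part, and assumes that the regularizer favors the former. They verify the assumption in a stylized model and note that it need not always hold. In a Transformer, the same loops and the same penalty serve both algorithms and shortcuts. This leaves the question behind their recommendation open:

> *When a looped Transformer can fit its training distribution by an algorithm or by a shortcut, which does weight decay select, and how does the choice depend on the number of training loops?*

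We answer it for a model with softmax attention, a ReLU MLP, residual connections and normalization, with all weights free. There are three findings.

1. **Hidden gains occur.** From the loop count at which the algorithm becomes representable up to a critical count, every minimizer generalizes OOD.
2. **The gains reverse.** A constant factor beyond the critical count, every minimizer follows the shortcut. ID validation detects neither change, and retuning the weight decay does not repair the failure.
3. **Noise prevents the reversal.** With small Gaussian noise in the state, the gains persist up to the largest loop count we consider, the square root of the input length.

The reason for the reversal is that a block of squared norm $O(\eta)$ can amplify a signal by $(1+\eta)^k$. A shortcut that costs $S$ in one loop therefore costs only about $S^{1/k}$ in $k$ loops. An algorithm that needs sharp attention receives no comparable discount. We prove this for all weight settings at once, by a communication argument.

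## 2 Related Work

**Training looped models.** Gatmiry et al. (2024) and Wu et al. (2026) show that looped linear-attention models learn iterative algorithms. Yang et al. (2026) find a finite useful window of *test-time* loops in a linear-attention model whose optimum improves with more training loops. Xiao and Li (2026) show that multi-loop training can break benign overfitting in linear in-context regression. To our knowledge, no earlier result proves either the OOD gain or its reversal for all minimizers of a softmax Transformer with an MLP.

**Weight decay and depth.** Using surplus layers to rescale a shallow network is an idea from Timor et al. (2023). See also Jacot (2023) and, for residual networks and Transformers, Súkeník et al. (2025). Parkinson et al. (2024) show that a third layer can greatly reduce the sample complexity of norm-regularized learning. We obtain a separation in the opposite direction as depth grows. Jacot (2025) relates a weighted ResNet norm to circuit size. Mușat (2026) relates the norm of looped networks with constant-precision weights to Kolmogorov complexity. Our weights are real, so they can be small.

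**Techniques.** We use polynomial approximation of bounded attention (Alman and Song, 2023), parallel Picard iteration (as in Shih et al., 2023), and Maurey sampling (Barron, 1993). One-layer communication bounds and pointer doubling in Transformers come from Sanford et al. (2023, 2024). The two communication bounds in Appendix D adapt Nisan and Wigderson (1993) and Bar-Yossef et al. (2004). Fathollah Pour and Ashtiani (2023) showed that noise improves covering bounds for recurrent networks. Here noise changes the solution that learning selects.

## 3 Training-Time Looping First Removes Shortcuts and Then Restores Them

**Notation.** Inputs are $x\in\Sigma^N$, and the target is $z(x)\in\{\pm1\}$. We train on $\mathcal P$ and test on $\mathcal Q$. A state $H=(h_1,\dots,h_N)$ consists of vectors in the unit ball of $\mathbb R^m$, and $\|H\|=\max_i|h_i|$. The letter $C$ denotes a large absolute constant that may change between occurrences.

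**Looped Transformer.** The block has $m$ heads with $m\times m$ matrices, and an MLP of width $W$:
$$\mathrm{Att}(H)_i=\sum_l O_lV_l\sum_j\operatorname{softmax}_j\big(\langle Q_lh_i,K_lh_j\rangle\big)h_j,\qquad \mathrm{MLP}(a)=\sum_{j\le W}v_j\langle v_j',a\rangle_+,$$
$$F(H)_i=\mathrm{Att}(H)_i+\mathrm{MLP}\big(h_i+\mathrm{Att}(H)_i\big).$$
The initial state is $h_i^0=e(i,x_i)$, where $e$ is a learned table of unit vectors. The model computes
$$h_i^{t+1}=\mathrm{Norm}\big(h_i^t+F(H^t)_i+\sigma\xi_i^t\big),\qquad f(x)=\langle u,h_1^k\rangle .$$
Here $\mathrm{Norm}(v)=v/\max(|v|,\frac12)$, and the $\xi_i^t$ are independent standard Gaussian vectors. The usual model has $\sigma=0$. When $\sigma>0$, noise is present in both training and testing.

**Objective.** Let $\|\theta\|^2$ be the sum of squares of all block weights, and call $\|\theta\|^2+|u|^2$ the *cost*. Put $L_{\mathcal D}(f)=\mathbb E_{\mathcal D}(1-zf)_+$ and $\mathrm{err}_{\mathcal D}(f)=\Pr_{\mathcal D}[zf\le0]$, averaging over the noise as well. A *minimizer* is a global minimizer of
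$$L_{\mathcal P}(f)+\lambda\big(\|\theta\|^2+|u|^2\big),\qquad\lambda>0 .$$
Minimizers exist by continuity and compactness.

### 3.1 OOD Error Falls and Rises While ID Error Stays Flat

**A shift with a spurious tag.** Let $\Sigma=[d]$ with $d$ even, and let $N=2d+c$. The first $2d$ symbols are the *content*, which determines $z$. The last $c$ symbols are a *tag* $\tau$, which takes $n=d^c$ values.

Let $\mu_+$ and $\mu_-$ be distributions on contents with labels $+1$ and $-1$. Fix a table $R$ assigning a sign to each tag. Under both $\mathcal P$ and $\mathcal Q$ the tag is uniform. The content has law $\mu_{R(\tau)}$ under $\mathcal P$ and law $\mu_{-R(\tau)}$ under $\mathcal Q$. The supports are disjoint, and looking up $R(\tau)$ is always right ID and always wrong OOD.

**Algorithms.** A *lookup machine* is a hard-attention program with $w$ registers, $\ell$ heads and range $b\ge2$. Position $i$ holds a vector $\mathbf r_i\in\{-b,\dots,b\}^w$, initialized from $(i,x_i)$, whose first entry is always $1$. One step has two parts.

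- Head $l$ reads the vector $\mathbf r_j$ that maximizes $\mathbf r_i^\top A_l\mathbf r_j$. The maximizing $j$ must be unique.
- Each register is replaced by an arbitrary fixed function of one linear form in the position's own registers and those just read.

All matrix entries and coefficients are integers in $[-b,b]$. The machine *computes $z$ in $T$ steps* if a designated register at position $1$ equals $z$ after every step $t\ge T$.

**Two size regimes.** We let $N\to\infty$ with $m\ge7$ and any width $W\ge4n$.

| Regime | Dimension $m$ | Tag length $c$ | $\beta$ | $k_*:=\ln n/\ln\beta$ |
|---|---|---|---|---|
| I | $O(\log N)$ | fixed | $\ln N$ | $\Theta(\log n/\log\log n)$ |
| II | fixed | at most $N^{1/(100m)}$ | $N$ | $\Theta(c)$ |

In a *protocol*, Alice holds the first half of the content and Bob holds the second. In each round they simultaneously exchange messages of prescribed lengths.

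**Assumption 3.1.** The task has the following two properties.

1. **(Solvable by attention)** A lookup machine with $2w(\ell+1)\le m$ and $b\le\beta^2$ computes $z$ in $T$ steps, for all tags and all contents in the supports of $\mu_\pm$.
2. **(Not solvable by short summaries)** Uniformly over protocols with at most $(\ln n)^{3/2}$ rounds and $N^{2/3}$ bits, the transcript laws under $\mu_+$ and $\mu_-$ have total variation distance $o(1)$.

Neither condition refers to the regularizer or to the learned model.

**Theorem 3.2.** *There are positive constants $c_0,c_1,C_1,C_2$ with the following property, where $C_1$ depends on $m$ in Regime II. Suppose Assumption 3.1 holds, $c\ge c_0$ and $\lambda=n^{-3}$. With probability $1-o(1)$ over a uniformly random table $R$, the following hold for all $1\le k\le\sqrt N$ and all minimizers $\hat f$.*

1. ***(ID error is saturated)*** *For $\sigma\in\{0,\beta^{-C_2}\}$, we have $\mathrm{err}_{\mathcal P}(\hat f)\le L_{\mathcal P}(\hat f)=o(1)$.*
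2. ***(Hidden gain, then hidden loss)*** *For $\sigma=0$,*
$$\mathrm{err}_{\mathcal Q}(\hat f)=\begin{cases}1-o(1),&k=1,\\ o(1),&T\le k\le c_1k_*,\\ 1-o(1),&C_1k_*\le k\le\sqrt N.\end{cases}$$
3. ***(Noise preserves the gain)*** *For $\sigma=\beta^{-C_2}$, the OOD error is $1-o(1)$ at $k=1$ and $o(1)$ for all $T\le k\le\sqrt N$.*

*In the last range of item 2, every minimizer for every $\lambda>0$ satisfies $\mathrm{err}_{\mathcal Q}(\hat f)\ge1-4L_{\mathcal P}(\hat f)-o(1)$.*

**Example: multi-hop retrieval.** This is a pointer-chasing form of the task in the experiments of Xue et al. Each content position holds an independent uniform pointer into the other half. Start at $i_0=1$ and follow $p$ pointers, where $p$ is the least power of two with $p\ge(\ln n)^2$. The label is $(-1)^{i_p}$, and $\mu_\pm$ are the conditional laws given the label.

**Example: set intersection.** The two halves are bit strings. For each $j\in[d]$ independently, a uniformly chosen party gets a uniform bit and the other gets $0$. One uniformly chosen coordinate is then overwritten, by $(1,1)$ under $\mu_+$ and by $(0,0)$ under $\mu_-$.

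**Proposition 3.3.** *Let $m\ge C\ln N$ in Regime I, or $m\ge C$ in Regime II. Both examples satisfy Assumption 3.1, with $T=\log_2p=O(\log\log n)$ and $T=2$ respectively.*

For set intersection, the theorem thus determines the OOD error for all $k\le\sqrt N$ outside a constant-factor window around $k_*$. For multi-hop retrieval, the gain window is nonempty in Regime I, and in Regime II once $c\ge C\log\log N$.

**Proof road map.** Section 3.2 shows that a minimizer with many loops can be simulated with little communication. Since it fits $\mathcal P$, it must then follow the tag. Section 3.3 shows that a minimizer with few loops, or with noise, has too little capacity to correlate with $R$. Appendix E combines these facts.

### 3.2 Surplus Loops Make Weight Decay Reduce Attention to Pooling

This subsection allows any alphabet, target and training distribution.

**Shortcuts.** A *shortcut of size $S\ge1$* consists of unit vectors $e_0(i,s)\in\mathbb R^{m_0}$ and a network $g(q)=\sum_j\alpha_j\langle\omega_j,q\rangle_+$ such that
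$$\sum_j|\alpha_j||\omega_j|\le S,\qquad z(x)\,g(\bar e(x))\ge1\ \text{ on }\operatorname{supp}\mathcal P,\qquad \bar e(x)=\frac1N\sum_ie_0(i,x_i).$$
We require $2m_0+1\le m$ and at most $W-2$ neurons. Both tag lookup and memorization of $n$ points are shortcuts of size $\mathrm{poly}(n,N)$, by Lemma E.1.

**Pooling algorithms.** In each round of a *pooling algorithm*, every position computes a list of nonnegative integers from its own symbol and the earlier broadcasts. The entrywise sum over positions is then broadcast, in fields of prescribed lengths. Position $1$ gives the answer. The *bandwidth* is the total number of bits broadcast.

**Theorem 3.4.** *Let $\sigma=0$, and suppose $\mathcal P$ has a shortcut of size $S$. Put $\Lambda=9\ln(4mSk^4)$ and $B=e^{\Lambda/k}-1$. For every $k\ge1$ and $\lambda>0$, every minimizer has the following properties.*

1. ***(The weights shrink)*** *$\|\theta\|^2\le B$ and $|u|\le e^\Lambda$.*
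2. ***(Pooling suffices)*** *Let $J\ge1$ be an integer with $(eB/J)^J\le e^{-C(\Lambda+B)}$. A pooling algorithm computes $f$ within $1/4$ on every input, using $O(\Lambda)$ rounds and bandwidth*
$$O\Big(k\Lambda\binom{m+J}{m}\big(\Lambda+B\sqrt m+\log N\big)\Big).$$

In Regime I, for example, the bandwidth is $kN^{o(1)}$ once $k\ge C_1k_*$. By comparison, one layer of sharp attention can deliver a different message to each of the $N$ positions. Item 2 uses only the bounds in item 1, so it also applies to non-optimal models that satisfy them.

### 3.3 Few Loops, or Noisy Loops, Let Weight Decay Select the Algorithm

**Theorem 3.5.** *Let $A\ge2$ and $0<\delta<1/2$. Consider either of these cases, with any width $W$:*

- *$\sigma=0$, models with $|u|\le A$ and $(1+\|\theta\|^2)^k\le A$, and $n\ge(N|\Sigma|mkA/\delta)^C$;*
- *$0<\sigma\le1$, models with $|u|\le A$ and $\|\theta\|^2\le A$, and $n\ge(N|\Sigma|mkA/(\sigma\delta))^C$.*

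*For any $\mu_\pm$, with probability at least $1-\delta$ over $R$, all these models satisfy*
$$\mathrm{err}_{\mathcal Q}(f)\le2L_{\mathcal P}(f)+3\delta .$$
*The same holds, with probability over the sample, when $\mathcal Q$ is arbitrary and $\mathcal P$ is the empirical distribution of $n$ independent draws from it.*

Noise removes the exponent $k$ from the condition on the weights. The next result shows that algorithms have a cost independent of $k$, and tolerate this noise.

**Proposition 3.6.** *Suppose a lookup machine computes $z$ in $T$ steps. Let $m\ge2w(\ell+1)$, $W\ge(mb)^C$ and $0\le\sigma\le(mb)^{-C}$. There is a model of cost at most $(mb\ln N)^C$ such that, for every $k\ge T$, its expected hinge loss on each valid input is at most $3mbNke^{-1/\sigma}$. The loss is zero if $\sigma=0$.*

The same threshold governs learning without distribution shift.

**Corollary 3.7.** *In Theorem 3.2, replace $\mathcal Q$ by $\frac12(\mu_++\mu_-)$ with an independent uniform tag. Let $\mathcal P$ be the empirical distribution of $n$ draws from it. With probability $1-o(1)$ over the sample, the two conclusions $\mathrm{err}_{\mathcal Q}=o(1)$ still hold. For $\sigma=0$ and $C_1k_*\le k\le\sqrt N$, every minimizer for every $\lambda>0$ has $\Pr_{\mathcal Q}[z\hat f>1/4]\le1/2+o(1)$.*

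Consider set intersection in constant dimension, with $k$ between a large constant and a small power of $N$. Without noise, weight decay needs $N^{\Theta(k)}$ examples to classify with a constant margin. With noise, $N^{O(1)}$ examples suffice.

## 4 Conclusion and Discussion

Weight decay does produce the hidden gains proposed by Xue et al., but only up to a critical number of loops. Beyond that number it restores the shortcut, with no change in ID error. Noise in the state removes this failure.

The results concern global minimizers with real weights, and an MLP wide enough to hold the shortcut. The architecture is bidirectional and bias-free, and normalizes once after each loop. We do not analyze gradient dynamics or token budgets in reinforcement learning, and we report no experiments. The ranges $2\le k<T$ and $k>\sqrt N$, and the constant at the transition, remain open.

## A Proof of Theorem 3.4

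**Lemma A.1.** *If $\|\theta\|^2\le B$, then on states $F$ is bounded by $\varphi$ and is $\varphi$-Lipschitz, where $\varphi=(1+B)^3-1$. The map $\mathrm{Norm}$ is $2$-Lipschitz.*

*Proof.* By AM–GM, each of $\sum_l\|O_l\|\|V_l\|$, $\|Q_l\|\|K_l\|$ and $\sum_j|v_j||v_j'|$ is at most $B/2$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence $\mathrm{Att}$ has size and Lipschitz constant at most $\alpha=(B/2)(1+2B)$. Those of $F$ are at most $(1+\alpha)(1+B/2)-1\le\varphi$. Finally, $\mathrm{Norm}$ is twice the projection onto the ball of radius $1/2$. ∎

**Step 1: Amplify the shortcut.** Let $\eta=(4mSk^4)^{1/k}-1$, so that $\eta\ge1/k$. Use coordinates $(\mathbf e,\mathbf q,y)\in\mathbb R^{m_0}\times\mathbb R^{m_0}\times\mathbb R$, initially $(e_0(i,x_i),0,0)$. One head with $Q=K=0$ adds $\eta/m$ times the mean of $\mathbf e$ to $\mathbf q$. The MLP adds
$$\frac\eta S\,g(\mathbf q)+\eta y_+-\eta(-y)_+$$
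to $y$. After balancing the two factors in each product of weights, the head has squared norm at most $2\eta$ and the MLP at most $6\eta$.

First omit normalization, and take $x\in\operatorname{supp}\mathcal P$. All positions share the values
$$\mathbf q_t=\frac{t\eta}{m}\bar e,\qquad y_t=(1+\eta)y_{t-1}+\frac{t\eta^2}{mS}g(\bar e).$$
They therefore have a common length, which is nondecreasing in $t$. This block is positively homogeneous, so the normalized trajectory is obtained by dividing by that length.

We have $zy_k\ge(1+\eta)^{k-1}\eta^2/(mS)$ and $|(\mathbf e,\mathbf q_k)|\le k(1+\eta)$. Since $\eta/(1+\eta)\ge1/(2k)$,
$$\frac{zy_k}{|(\mathbf e,\mathbf q_k)|}\ge\frac{(1+\eta)^k}{4k^3mS}=k .$$
After normalization, this gives $zy\ge(1+1/k)^{-1/2}$.

**Step 2: Compare with a minimizer.** Let a minimizer have weights $(\hat\theta,\hat u)$, and put $\nu=\min(|\hat u|,1)$. Its loss is at least $1-\nu$, because $|\hat f|\le|\hat u|$.

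Give the model of Step 1 a readout of length $\nu\sqrt{1+1/k}$ along $y$. Its loss is at most $1-\nu$, and its cost is at most $8\eta+|\hat u|^2+1/k$. Optimality gives
$$\|\hat\theta\|^2\le8\eta+1/k\le9\eta\le(1+\eta)^9-1=B .$$
Using a readout of length $\sqrt{1+1/k}$ instead gives $|\hat u|^2\le8\eta+2\le e^\Lambda$. This proves item 1.

**Step 3: Evaluate the block by pooling.** Fix a state, a head and a position $i$. Put $q=K^\top Qh_i$, so that $|q|\le B$. The attention average is $U/Z$, where
$$Z=\frac1N\sum_je^{\langle q,h_j\rangle}\ge e^{-B},\qquad U=\frac1N\sum_je^{\langle q,h_j\rangle}h_j .$$
Replacing the exponential by its Taylor polynomial of degree $J-1$ changes each by at most $e^B(eB/J)^J$.

The truncated expressions are linear combinations of the averages of the $\binom{m+J}{m}$ monomials in $h_j$ of degree at most $J$. In each coordinate, the absolute values of the coefficients sum to at most $e^{\|q\|_1}\le e^{B\sqrt m}$. The averages do not depend on the head or on $i$.

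Each position shifts its monomials into $[0,2]$ and rounds them to $O(\Lambda+B\sqrt m)$ bits. The sums are broadcast. An error $\Delta\le e^{-B}/2$ in $U$ and $Z$ changes $U/Z$ by at most $4e^B\Delta$, and changes $F$ by at most $4(1+B)^2e^B\Delta$. Since $m\le e^\Lambda$, for large enough $C$ one round gives every position its value of $F$ within $\varepsilon=e^{-40\Lambda}$.

**Step 4: Reduce the number of rounds.** Here $\varphi=e^{3\Lambda/k}-1$. If $k\le20\Lambda$, run the loop directly using Step 3. By Lemma A.1, the final state has error at most $2k\varepsilon\,2^ke^{3\Lambda}\le e^{-\Lambda}/4$.

If $k>20\Lambda$, then $\varphi\le4\Lambda/k\le1/5$, and all true states consist of unit vectors. For $|h|\le1$ and $|v|\le1/4$, define
$$\Psi(h,v)=\frac{h+v}{\sqrt s}-h,\qquad s=1+2\langle h,v\rangle+|v|^2 .$$
We have $|\sqrt s-1|\le|v|$ and $|h+v|^2\le s$. The derivatives
$$\partial_h\Psi=(s^{-1/2}-1)I-s^{-3/2}(h+v)v^\top,\qquad \partial_v\Psi=s^{-1/2}\Big(I-\frac{(h+v)(h+v)^\top}{s}\Big)$$
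therefore have norms at most $\frac{28}{9}|v|$ and $\frac43$.

Let $\bar Y$ be the positionwise projection of $Y$ onto the unit ball, and put $G(Y)_i=\Psi(\bar Y_i,F(\bar Y)_i)$. Then $G$ is $\kappa$-Lipschitz with $\kappa=5\varphi\le20\Lambda/k$. The true states satisfy $H^t=H^0+\sum_{j<t}G(H^j)$.

Starting from $Y^{0,t}=H^0$, compute for all $t\le k$ in parallel
$$Y^{r+1,t}=H^0+\sum_{j<t}G(Y^{r,j}).$$
Step 3 evaluates all $k$ values of $G$ within $2\varepsilon$ in one round. Induction on $r$ gives
$$\|Y^{r,t}-H^t\|\le2\binom tr\kappa^r+2k\varepsilon(1+\kappa)^t .$$
For $r=\lceil100\Lambda\rceil$, this is at most $2(20e\Lambda/r)^r+2k\varepsilon e^{20\Lambda}\le e^{-\Lambda}/4$.

In both cases, $|u|\le e^\Lambda$ gives output error at most $1/4$. There are $O(\Lambda)$ rounds with at most $k$ block evaluations each, which gives the stated bandwidth. ∎

## B Proof of Theorem 3.5

**Step 1: Partition the models.** For $0<\varepsilon<1$, we partition the models into at most $\exp((N|\Sigma|mA/\varepsilon)^C)$ cells. Within a cell, the embeddings, the readouts and the maps $F$ will differ by at most $\varepsilon$, uniformly over states.

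Write $\mathrm{MLP}(a)=\alpha\,\mathbb E[v\langle v',a\rangle_+]$, with random unit vectors $v,v'$ and $\alpha\le A/2$. Replace the expectation by an average of $M$ independent samples. By symmetrization and contraction, the expected supremum over $|a|\le1$ of the error in each coordinate is at most $4\alpha/\sqrt M$. Some sample therefore has error at most $2mA|a|/\sqrt M$ for all $a$. The MLP inputs have $|a|\le A$, so $M=\lceil(8mA^2/\varepsilon)^2\rceil$ gives error at most $\varepsilon/4$.

The sampled model is described by $O(N|\Sigma|m+m^3+mM)$ numbers in $[-A,A]$. Its map $F$ is $(mAM)^{O(1)}$-Lipschitz in these numbers. A sufficiently fine grid on this cube gives the partition.

**Step 2: Compare outputs within a cell.** We show that on each input, the outputs of two models in a cell can be coupled to differ by at most $1/4$, except with probability $\delta$.

For $\sigma=0$, put $\varphi=A^{3/k}-1$. If $\varphi>1/4$, the Lipschitz constant of $\mathrm{Norm}$ is at most $2\le(1+\varphi)^4$. Otherwise all states have unit length, and all arguments of $\mathrm{Norm}$ have length at least $1-\varphi$. On such arguments its Lipschitz constant is $(1-\varphi)^{-1}\le(1+\varphi)^4$.

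The distance between the two trajectories thus obeys $\Delta_0\le\varepsilon$ and $\Delta_{t+1}\le(1+\varphi)^5(\Delta_t+\varepsilon)$. Hence $\Delta_k\le(k+1)\varepsilon A^{15}$, and $\varepsilon=(kA)^{-C}$ suffices.

For $\sigma>0$, consider the two Markov chains of arguments of $\mathrm{Norm}$. Given the same past, their next values are Gaussian with means differing by at most $\varepsilon$ per position. At the first step the bound is $2(1+A)^3\varepsilon$. By the chain rule, the KL divergence between the trajectories is at most $2kN(1+A)^6\varepsilon^2/\sigma^2$.

Take $\varepsilon=\sigma\delta(kNA)^{-C}$. Pinsker's inequality gives a coupling in which the final states coincide with probability at least $1-\delta$. The outputs then differ by at most $\varepsilon$.

**Step 3: Take a union bound.** Choose a representative $f'$ of each cell, independently of $R$. Let $a_\pm(\tau)$ be the probability that $zf'\le1/4$ under $\mu_\pm$ with tag $\tau$. Then
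$$\Pr_{\mathcal Q}[zf'\le\tfrac14]-\Pr_{\mathcal P}[zf'\le\tfrac14]=\frac1n\sum_\tau R(\tau)\big(a_-(\tau)-a_+(\tau)\big).$$
By Hoeffding's inequality, this exceeds $\delta$ with probability at most $e^{-n\delta^2/2}$. The same bound holds in the sampling version.

The assumption on $n$ permits a union bound over cells. For any $f$ with representative $f'$, we then have
$$\mathrm{err}_{\mathcal Q}(f)\le\Pr_{\mathcal Q}[zf'\le\tfrac14]+\delta\le\Pr_{\mathcal P}[zf\le\tfrac12]+3\delta\le2L_{\mathcal P}(f)+3\delta .\qquad∎$$

## C Proof of Proposition 3.6

Put $\rho_0=1/(b\sqrt w)$ and $\zeta=1/(100m^2b^3)$. Encode a register value $r$ by the pair $\rho_0(r,\sqrt{b^2-r^2})$. The $w$ pairs form a unit vector $\iota(\mathbf r)$, which we pad with zeros. Reserve $\ell$ buffers of $2w$ coordinates in the padding. We maintain the invariant $|h_i-\iota(\mathbf r_i)|\le\zeta$, which the embedding satisfies exactly.

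**Attention.** The score $\mathbf r_i^\top A_l\mathbf r_j$ is a bilinear form in the codes, of operator norm at most $bw\rho_0^{-2}$. On the actual states its error is at most $2\zeta b^3w^2\le1/4$. The correct position therefore wins by at least $1/2$.

Multiply the scores by $2\ln(N/\zeta)$. The other positions then receive total weight at most $\zeta$. Let head $l$ copy the attended code into buffer $l$. Every coordinate of $a=h_i+\mathrm{Att}(H)_i$ is now within $4\zeta$ of its ideal value.

**MLP.** Let $\rho$ be the coordinate of $a$ that encodes the constant register, so $|\rho-\rho_0|\le4\zeta\le\rho_0/2$. Consider an update whose linear form has coefficient vector $\omega$ and integer value $I$. Then $|I|\le mb^2$, and
$$|\langle\omega,a\rangle/\rho-I|\le16\zeta mb^2/\rho_0\le1/4 .$$

Let $\psi$ be a piecewise linear function that equals the code of the updated register on $[I-\frac14,I+\frac14]$, for every integer $|I|\le mb^2$. Take it to be constant outside that range. The map $a\mapsto(\rho/\rho_0)\,\psi(\langle\omega,a\rangle/\rho)$ is a linear combination of $\rho_+$ and $O(mb^2)$ neurons of the form $(\langle\omega,a\rangle-t\rho)_+$.

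Do this for each register, and use $2m$ more neurons to output $-a$. The argument of $\mathrm{Norm}$ becomes $(\rho/\rho_0)\,\iota(\mathbf r_i^{\rm new})+\sigma\xi$. Since $\rho/\rho_0\ge1/2$, the new state has error at most $2\sigma|\xi|$.

**Noise and readout.** Gaussian concentration gives $|\xi|\le\sqrt m+\sqrt{2/\sigma}$ except with probability $e^{-1/\sigma}$. For $\sigma\le(mb)^{-C}$, this implies $2\sigma|\xi|\le\zeta$. The invariant therefore holds throughout, except with probability $Nke^{-1/\sigma}$.

Read the output coordinate with weight $2/\rho_0$. The loss is zero when the invariant holds, and at most $3mb$ otherwise. The number and sizes of all weights are polynomial in $mb\ln N$. ∎

## D Proof of Proposition 3.3

**Addressing.** In Regime I, store addresses as $\pm1$ binary codes and score by inner product. In Regime II, position $j$ stores $j$ and $j^2$, and a pointer $\pi$ gives it the score $2\pi j-j^2$. In either case a head reads the position pointed to. This takes $O(\log N)$ registers of constant range, or $O(1)$ registers of range $N^2$. Tag positions point to themselves.

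**A machine for multi-hop retrieval.** At each step, every position replaces its pointer by the pointer it reads. After $t$ steps it points $2^t$ hops ahead. A clock counts up to $T=\log_2p$ and stops. At step $T$, the output register records the parity of the pointer just read, and it keeps that value afterwards. This update depends on three registers, whose values are determined by one integer linear form with coefficients at most $\beta^2$.

**A machine for set intersection.** Each position $j\le d$ reads position $j+d$ and sets a flag, initially zero, if both bits are $1$. A second head maximizes $2\cdot\mathrm{flag}_j+\mathbf 1\{j=1\}$. The maximizer is unique because at most one flag is set. The output records the flag read by this head, so $T=2$.

**Hardness of multi-hop retrieval.** Consider a protocol with $M$ bits, padded with empty rounds to $p-1$ rounds. Let $X$ and $Y$ be the two uniform pointer tables. Let $Z_t$ consist of the first $t$ rounds and $i_0,\dots,i_t$. Each value of $Z_t$ defines a product set of inputs, so $X$ and $Y$ are independent given $Z_t$.

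Let $\delta_t$ be the expected total variation distance between the law of $i_{t+1}$ given $Z_t$ and the uniform law on its half. Then $\delta_0=0$.

Suppose $i_t$ is Alice's position; the other case is symmetric. Let $Z'$ be $Z_t$ together with Bob's next message. Let $D_j$ be the distance from uniform of the law of $Y_j$ given $Z'$. The entries of $Y$ are independent, so $\sum_jI(Y_j;Z')\le I(Y;Z')\le M+p\log_2d$. Pinsker's and Jensen's inequalities give
$$\frac1d\sum_j\mathbb ED_j\le\Delta:=\sqrt{(M+p\log_2d)/d}.$$
By conditional independence, $Y$ has the same law given $Z_{t+1}$ as given $Z'$. Likewise, $i_{t+1}$ has the same law given $Z'$ as given $Z_t$. Therefore $\delta_{t+1}=\mathbb ED_{i_{t+1}}\le\delta_t+\Delta$.

It follows that the joint law of the transcript and $z$ is within $p\Delta$ of a law in which $z$ is an independent fair sign. The transcript laws under $\mu_\pm$ thus differ by $O(p\Delta)$. This is $o(1)$ for $M\le N^{2/3}$, since $p\le N^{0.01}$ for large $N$.

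**Hardness of set intersection.** Work under the distribution before overwriting. Let $E_j$ name the party that receives a random bit at coordinate $j$. Let $\Pi_{ab}$ be the transcript law given $E_{-j}$, with coordinate $j$ set to $(a,b)$.

Given $E$, the coordinates are independent, so their conditional mutual informations with an $M$-bit transcript sum to at most $M$. Write $\mathsf h^2(P,P')=1-\sum\sqrt{PP'}$ for squared Hellinger distance. The information, in bits, between a fair bit and an observation is at least $\mathsf h^2$ of the two conditional laws (Bar-Yossef et al., 2004). Averaging over $j$ and $E_{-j}$ gives
$$\mathbb E\big[\mathsf h^2(\Pi_{00},\Pi_{01})+\mathsf h^2(\Pi_{00},\Pi_{10})\big]\le2M/d .$$

Given $E_{-j}$, the parties' remaining inputs are independent. Each transcript probability under $\Pi_{ab}$ therefore factors into a function of $a$ times a function of $b$. Hence $\mathsf h(\Pi_{00},\Pi_{11})=\mathsf h(\Pi_{01},\Pi_{10})$.

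The triangle inequality gives $\mathbb E\,\mathsf h^2(\Pi_{00},\Pi_{11})\le4M/d$. Total variation is at most $\sqrt2\,\mathsf h$ and is convex. The transcript laws under $\mu_\pm$ thus differ by $O(\sqrt{M/d})=o(1)$. ∎

## E Proof of Theorem 3.2 and Corollary 3.7

**Lemma E.1.** *A tagged distribution $\mathcal P$ has a shortcut of size $16n^2N$. A distribution supported on at most $n$ points has a shortcut of size $16n^3N^2$. Both use $m_0=3$ and at most $3n$ neurons.*

*Proof.* Suppose that, on the support, $z$ is a function of $\tau(x)=\sum_i\omega(i,x_i)$, where the $\omega(i,s)$ are nonnegative integers. Suppose also that $\tau<n'$ everywhere and that $\tau$ takes at most $n$ values on the support.

Set $e_0(i,s)=(\omega(i,s)/(2n'),\frac12,*)$, with the last entry chosen to give unit length. For $-1\le t\le n'$, the quantity $\tau-t$ is a linear form in $\bar e$ of norm at most $4n'N$. On integers,
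$$\mathbf 1\{\tau=t\}=(\tau-t+1)_+-2(\tau-t)_++(\tau-t-1)_+ .$$
A signed sum of these indicators is a shortcut of size $16nn'N$.

For tags, use the base-$d$ expansion, with $n'=n$. For $n$ points, draw the $\omega(i,s)$ independently and uniformly from $\{0,\dots,n^2-1\}$. Each pair of points collides with probability at most $n^{-2}$, so some choice is injective on the support. Take $n'=Nn^2$. ∎

Choose $C_2$ large, and then $c_0$ large. For large $N$, Proposition 3.6 applies at both noise levels, and its loss bound is at most $\lambda$.

**Step 1: ID error.** Use the tag shortcut, with $S=16n^2N$, in the coordinates of Appendix A. Let attention add the mean of $\mathbf e$ to $\mathbf q$. Let the MLP add $4g(\mathbf q)+24Sy$ to $y$. Except with probability $Nke^{-1/\sigma}$, all noise vectors $\sigma\xi_i^t$ have length at most $1$.

On this event, the coordinates other than $y$ have joint length at most $3$ before each normalization. At the first loop, $zy\ge3$ before normalization, so $zy\ge1/2$ after it. At each later loop, before normalization,
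$$zy\ge(1+24S)/2-8S-1\ge3 .$$
Hence $zy\ge1/2$ persists. With readout $2y$, this model has cost $O(S)$ and loss at most $\lambda$. Every minimizer therefore has cost $O(S)$ and $L_{\mathcal P}=O(\lambda S)=o(1)$.

**Step 2: The gain.** For $k\ge T$, comparison with Proposition 3.6 shows that every minimizer has cost at most $\beta^C$. Apply Theorem 3.5 with $\delta=1/N$.

For $\sigma=0$ and $k\le c_1k_*$, take $A=\beta^{Ck}\le n^{Cc_1}$. The condition on $n$ holds if $c_1$ is small and $c_0$ is large. For $\sigma=\beta^{-C_2}$, take $A=\beta^C$. The condition then holds for every $k\le\sqrt N$.

A union bound over $k$ and both noise levels has failure probability at most $2/\sqrt N$. Step 1 now gives $\mathrm{err}_{\mathcal Q}=o(1)$.

**Step 3: A short protocol forces the shortcut.** Suppose that, for each fixed tag and noise realization, a protocol gives Alice a value $\tilde f$ within $1/4$ of $\hat f$. She then announces whether the event $\mathcal E=\{R(\tau)\tilde f\ge1/2\}$ occurs. Suppose all this fits the limits of Assumption 3.1(2).

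Under $\mathcal P$ we have $z=R(\tau)$, so Markov's inequality gives $\Pr_{\mathcal P}[\mathcal E]\ge1-4L_{\mathcal P}$. Applying the assumption for each tag and noise realization gives $\Pr_{\mathcal Q}[\mathcal E]\ge\Pr_{\mathcal P}[\mathcal E]-o(1)$. Under $\mathcal Q$, the event $\mathcal E$ implies $z\hat f<0$. Thus
$$\mathrm{err}_{\mathcal Q}(\hat f)\ge1-4L_{\mathcal P}(\hat f)-o(1).$$
In both protocols below, Alice also simulates the tag positions.

**Step 4: One loop.** Alice sends $x_1$. For each head, Bob returns the logarithm of his part of the softmax denominator at position $1$, and the softmax average over his positions.

The full average is a convex combination of the two parties' averages. Its coefficient is a logistic function of the difference of the two logarithms, and so is Lipschitz in them. All weights are $n^{O(1)}$ by Step 1, so $O(\log n)$ bits per number suffice to compute $\hat f$ within $1/4$. The protocol uses $O(m^2\log n)$ bits and three rounds, and Step 3 applies at both noise levels.

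**Step 5: The reversal.** Let $\sigma=0$ and let $\lambda>0$ be arbitrary. For either shortcut in Lemma E.1, Theorem 3.4 applies with $\Lambda\le40\ln n$. Hence $B\le\beta^{40/C_1}$ whenever $k\ge C_1k_*$.

In Regime I, take $C_1=80$, so that $B\le\sqrt{\ln N}$. The condition on $J$ holds for a suitable $J=\Theta(\ln N/\ln\ln N)$, and
$$\binom{m+J}{m}\le\big(e(1+m/J)\big)^J=\exp\Big(O\Big(\frac{\ln N\,\ln\ln\ln N}{\ln\ln N}\Big)\Big)=N^{o(1)} .$$

In Regime II, take $C_1=4000m$. Then $B,\Lambda\le N^{1/(100m)+o(1)}$. We can take $J=O(\Lambda+B)$, so $\binom{m+J}{m}\le(J+1)^m\le N^{0.01+o(1)}$.

In both regimes, for $k\le\sqrt N$, the pooling algorithm has bandwidth at most $N^{0.6}$ and uses $O(\ln n)$ rounds. Alice and Bob simulate it by exchanging their partial sums, which at most doubles the number of bits. Step 3 completes the proof of Theorem 3.2.

**Step 6: Independent samples.** For Corollary 3.7, Proposition 3.6 gives cost at most $\beta^C$ and $L_{\mathcal P}\le\lambda\beta^C=o(1)$ when $k\ge T$. Step 2 then applies with the sampling version of Theorem 3.5.

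Step 5 applies with the memorization shortcut. If $z\hat f>1/4$, the protocol's estimate $\tilde f$ has the correct sign. By Assumption 3.1(2), this has probability at most $1/2+o(1)$ under $\frac12(\mu_++\mu_-)$. ∎
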